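\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\calo{\mathcal O}
\def\calf{\mathcal F}
\def\cald{\mathcal D}
\def\calt{\mathcal T}

\title{Optimal smoothing exponents for the second adjoint process of controlled stochastic heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We consider the controlled stochastic heat equation on a smooth bounded domain of $\R^n$, with Dirichlet Laplacian $A$, finite dimensional noise and Nemytskii coefficients that are bounded with two derivatives. We determine for which $\eta$ the second adjoint process $P_t$, composed on both sides with $(-A)^\eta$, must be a bounded form on $L^r$, $2\le r\le4$. At a prescribed time $t<T$ the answer is $\eta\le1/4$. At almost every time the threshold is an explicit number $\eta_n(r)$, the endpoint being left open. For $r=2$ and $n=1,\dots,5$ it equals $1/2$, $1/2$, $9/20$, $5/12$, $61/156$. In each dimension a single example, with scalar noise, shows that none of these exponents can be increased.

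\section{Introduction}

When the control acts on the noise and the set of actions is not convex, the stochastic maximum principle of Peng \cite{Peng} involves a second adjoint process $P$. For parabolic SPDEs with Nemytskii coefficients, Fuhrman, Hu and Tessitore \cite{FHT1,FHT2} constructed $P_t$ as a bilinear form on $L^4$. Their proof of the maximum principle rests on a smoothing estimate \cite[Proposition 4.3]{FHT1}: for $t<T$,
\begin{equation}\label{smooth}
|\<P_t(-A)^\eta f,(-A)^\eta g\>|\le K_t\,\|f\|_{L^r}\|g\|_{L^r},
\end{equation}
where $r=4$, $\eta<1/4$ and $K_t$ is a finite random variable. The exponent $\eta$ measures how fast the second order term of the maximum principle decays with the spatial frequency of a perturbation of the noise. The constructions of $P$ in \cite{DuMe,LuZh} require coefficients that are twice Fr\'echet differentiable in $L^2$. Stannat and Wessels \cite{StWe} treat Nemytskii coefficients in dimension one and represent $P$ by a square integrable kernel.

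The value $1/4$ also occurs for equations without control. Hefter, Jentzen and Kurniawan \cite{HJK} showed by an abstract example that it cannot be exceeded for the second derivative of the solution with respect to its initial datum. Taking expectations can help: Br\'ehier and Debussche \cite{BrDe} used Malliavin calculus to reach every $\eta<1/2$ for the Hessian of the solution of the Kolmogorov equation of a one-dimensional SPDE. Since $P$ is also defined by an expectation, one may ask which of the two values is right for it. To our knowledge this has not been settled.

We show that for the Dirichlet Laplacian in dimension $n$ the answer depends on how time is quantified. Put
\begin{equation}\label{eta}
\nu=\frac n2,\quad a_0=0,\quad a_k=1+\nu a_{k-1},\quad \Sigma_k=\sum_{j=0}^ka_j,\qquad
\eta_n(r)=\inf_{k\ge1}\frac{1+\Sigma_k+n(1-2/r)a_{k-1}}{4a_k}.
\end{equation}
Suppose that the noise is finite dimensional, that the coefficients are bounded with two derivatives, and that $2\le r\le4$. Theorems \ref{upper} and \ref{lower} give the following.
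\begin{itemize}
\item At \emph{every} $t<T$, (\ref{smooth}) holds with $\eta=1/4$, with $r=2$ and with a deterministic $K_t$. It can fail for all $\eta>1/4$, even with $r=4$, on any given countable set of times.
\item At \emph{almost every} $t$, (\ref{smooth}) holds for $\eta<\eta_n(r)$. It can fail almost surely, at almost every $t$, for all $\eta>\eta_n(r)$. We do not decide the case $\eta=\eta_n(r)$.
\end{itemize}
One has $\eta_n(r)=1/2$ exactly when $r\ge4n/(n+2)$. In the state space $L^2$ the thresholds tend to $1/4$ as $n\to\infty$, and the first values are
$$
\begin{array}{c|cccccccc}
n&1&2&3&4&5&6&7&8\\ \hline
\eta_n(2)&1/2&1/2&9/20&5/12&61/156&19/52&93/268&113/340\\
\text{minimizing }k&1&1&2&2&3&3&3&4
\end{array}
$$
The loss comes from the martingale integrand $q$ of the first adjoint equation. This integrand also appears in the drift of that equation, so a concentration of $q$ at one scale can sustain another at a finer scale. The index $k$ in (\ref{eta}) counts the scales. Section 4 bounds the effect of this feedback, and Section 5 constructs cascades that attain the bound.

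The example has two realizations. One has deterministic autonomous coefficients, as in \cite{FHT1}, and a compact set of actions; in it every control is optimal. The other has random coefficients, as allowed in \cite{FHT2}, two actions and a unique optimal control.

\section{Formulation of the problem}

Let $\calo\subset\R^n$ be bounded and open with smooth boundary. We write $\|\cdot\|_r$ for the norm of $L^r=L^r(\calo)$, $\<f,g\>=\int_\calo fg\,dx$, and $|\cdot|$ for the Euclidean norm. The state equation and the cost are
$$
dX_t=[AX_t+b(t,x,X_t,u_t)]\,dt+\sigma(t,x,X_t,u_t)\cdot dW_t,\qquad X_0=x_0,
$$
$$
J(u)=\E\int_0^T\!\!\int_\calo l(t,x,X_t,u_t)\,dx\,dt+\E\int_\calo h(x,X_T)\,dx .
$$
Equations are understood in the mild sense. The following is assumed throughout.

\begin{hypothesis}\label{hyp}
\begin{enumerate}
\item $A$ is the Dirichlet Laplacian on $\calo$, and $x_0\in L^\infty$.
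\item $W$ is a Wiener process in $\R^m$ with completed natural filtration $(\calf_t)$. Controls are progressive processes in a separable metric space $U$.
\item $b,\sigma_1,\dots,\sigma_m,l$ are measurable functions of $(\omega,t,x,y,u)$, progressive in $(\omega,t)$ and continuous in $u$. The function $h(\omega,x,y)$ is measurable, with respect to $\calf_T$ in $\omega$. All of them are $C^2$ in $y\in\R$, and they and their first two $y$-derivatives are uniformly bounded.
\end{enumerate}
\end{hypothesis}

If the coefficients do not depend on $(\omega,t)$, the assumptions of \cite{FHT1} hold. We write $\E_t=\E(\cdot\,|\calf_t)$ and $S(t)=e^{tA}$. The operators $S(t)$ are symmetric and positivity preserving, and $S(t)1\le1$. Hence $(S(t)f)^2\le S(t)(f^2)$. We also use the standard bounds
\begin{equation}\label{semi}
\|S(t)f\|_{\mu'}\le Ct^{-\nu(1/\mu-1/\mu')}\|f\|_\mu,\qquad
\|(-A)^\alpha S(t)f\|_\mu\le Ct^{-\alpha}\|f\|_\mu,
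\end{equation}
valid for $2\le\mu\le\mu'<\infty$ and $\alpha\ge0$.

Fix an optimal pair $(\bar X,\bar u)$. Primes denote $y$-derivatives evaluated along it. By \cite{HuPe}, the first adjoint equation
\begin{equation}\label{adj}
-dp_t=(Ap_t+F_t)\,dt-q_t\cdot dW_t,\qquad p_T=h',\qquad F=b'p+\sigma'\cdot q+l',
\end{equation}
has a unique progressive solution $(p,q)$ that is square integrable on $\Omega\times(0,T)\times\calo$. It satisfies $\E\sup_t\|p_t\|_2^2<\infty$. Put $\bar H=l''+b''p+\sigma''\cdot q$, and let $Y^{t,f}$ solve
$$
dY_s=(AY_s+b'Y_s)\,ds+Y_s\,\sigma'\cdot dW_s,\qquad Y_t=f .
$$
The second adjoint process of \cite[Definition 4.1]{FHT1} and \cite[Proposition 5.3]{FHT2} is a progressive process of bounded symmetric forms on $L^4$ such that, for each $t$ and $f\in L^4$, almost surely
\begin{equation}\label{defP}
\<P_tf,f\>=\E_t\int_t^T\<\bar H_s,(Y^{t,f}_s)^2\>\,ds+\E_t\<h'',(Y_T^{t,f})^2\>.
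\end{equation}

\begin{definition}
For $\eta\in[0,1]$ and $r\in[2,4]$ we set
$$
\|P_t\|_{\eta,r}=\sup\{|\<P_tf,f\>|:\ f\in L^4,\ \|(-A)^{-\eta}f\|_r\le1\}\in[0,\infty].
$$
\end{definition}

By polarization, (\ref{smooth}) holds with a finite $K_t$ if and only if $\|P_t\|_{\eta,r}<\infty$. The supremum can be taken over a fixed countable set of functions, so null sets depending on $f$ cause no difficulty.

\section{Bounds on the first and second adjoint processes}

Boundedness of solutions of backward SPDEs with bounded data is well known, see for instance \cite{QiTa}. The bound on $q$ below is a spatially localized form of the usual BMO estimate for bounded solutions of backward equations.

\begin{proposition}\label{bmo}
There is a deterministic $C$ such that for every $t$, almost surely,
\begin{equation}\label{carl}
p_t^2+\E_t\int_t^TS(s-t)(|q_s|^2)\,ds\le C\qquad\text{a.e. in }\calo.
\end{equation}
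Consequently, with $V=1+|q|$, we have $|F|+|\bar H|\le CV$. Moreover
\begin{equation}\label{carl2}
\E_t\int_t^T\omega_0(s)\<V_s,S(s-t)(g^2)\>\,ds\le C\|\omega_0\|_{L^2(t,T)}\|g\|_2^2
\end{equation}
for every deterministic weight $\omega_0\ge0$ and every $\calf_t$-measurable $g$ with values in $L^2$.
\end{proposition}

\begin{proof}
Take $0\le\psi\in C_c^\infty(\calo)$ and put $\psi_s=S(s-t)\psi$, which is $C^1$ in $s$ with values in $L^\infty$. For $w\in D(A)\cap L^\infty$,
$$
S(\epsilon)(w^2)-w^2\ge(S(\epsilon)w)^2-w^2\ge2w(S(\epsilon)w-w).
$$
Integrating against $\psi_s/\epsilon$ and letting $\epsilon\to0$ gives $\<A\psi_s,w^2\>\ge2\<\psi_s,wAw\>$.

The process $S(\delta)p$ is an It\^o process with values in $D(A)\cap L^\infty$. Apply It\^o's formula to $e^{Ks}\<\psi_s,(S(\delta)p_s)^2\>$, use the last inequality and let $\delta\to0$. We obtain
$$
e^{Kt}\<\psi,p_t^2\>+\E_t\int_t^Te^{Ks}\<\psi_s,Kp_s^2+|q_s|^2-2p_sF_s\>\,ds\le e^{KT}\E_t\<\psi_T,p_T^2\>.
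$$
For large $K$ we have $2pF\le Kp^2+\frac12|q|^2+1$. Since $p_T$ is bounded and $\|\psi_s\|_1\le\|\psi\|_1$, the integral of the left side of (\ref{carl}) against $\psi$ is at most $C\|\psi\|_1$. A countable family of such $\psi$ gives (\ref{carl}).

Inequality (\ref{carl2}) follows from (\ref{carl}) and the conditional Cauchy--Schwarz inequality with the weight $S(s-t)(g^2)$, whose integral over $\calo$ is at most $\|g\|_2^2$.
\end{proof}

\begin{proposition}\label{conv}
Let $\alpha,\beta$ be progressive, with $\sup_s\E(\|\alpha_s\|_2^2+\|\beta_s\|_2^2)<\infty$, and let $Z_s=\int_t^sS(s-a)(\alpha_a\,da+\beta_a\cdot dW_a)$. Then
$$
\E_t\int_t^T\<V_s,Z_s^2\>\,ds\le C\,\E_t\int_t^T(\|\alpha_s\|_2^2+\|\beta_s\|_2^2)\,ds.
$$
\end{proposition}

\begin{proof}
By the factorization formula of \cite{DKZ}, there is a numerical constant $c$ such that
$$
Z_s=c\int_t^s(s-v)^{-3/5}S(s-v)\Gamma_v\,dv,\qquad
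\Gamma_v=\int_t^v(v-a)^{-2/5}S(v-a)(\alpha_a\,da+\beta_a\cdot dW_a).
$$
Since $(s-v)^{-4/5}$ is integrable, the Cauchy--Schwarz inequality gives, pointwise in $x$,
$$
Z_s^2\le C\int_t^s(s-v)^{-2/5}S(s-v)(\Gamma_v^2)\,dv.
$$
As $\Gamma_v$ is $\calf_v$-measurable, we may apply (\ref{carl2}) at time $v$, with $\omega_0(s)=(s-v)^{-2/5}$. This bounds the left side of the claim by $C\,\E_t\int_t^T\|\Gamma_v\|_2^2\,dv$. We conclude by integrating
$$
\E_t\|\Gamma_v\|_2^2\le C\,\E_t\int_t^v(v-a)^{-4/5}(\|\alpha_a\|_2^2+\|\beta_a\|_2^2)\,da .\qedhere
$$
\end{proof}

We can now replace $Y^{t,f}$ in (\ref{defP}) by the free heat flow.

\begin{proposition}\label{reduce}
For every $t$ and $f\in L^4$, almost surely,
\begin{equation}\label{red}
|\<P_tf,f\>|\le C\,\E_t\int_t^T\<|q_s|,(S(s-t)f)^2\>\,ds+C\|(-A)^{-1/2}f\|_2^2+C\|S(T-t)f\|_2^2 .
\end{equation}
If $\sigma''=0$, the first term on the right can be omitted.
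\end{proposition}

\begin{proof}
Write $Y_s=Y^{t,f}_s=S(s-t)f+Z_s$. Then $Z$ is as in Proposition \ref{conv}, with $\alpha=b'Y$ and $\beta=\sigma'Y$. Since $\int_0^\infty\|S(a)f\|_2^2\,da=\frac12\|(-A)^{-1/2}f\|_2^2$, Gronwall's lemma gives
$$
\E_t\|Z_T\|_2^2+\E_t\int_t^T\|Y_s\|_2^2\,ds\le C\|(-A)^{-1/2}f\|_2^2 .
$$
Now insert $Y_s^2\le2(S(s-t)f)^2+2Z_s^2$ in (\ref{defP}), and use $|\bar H|\le CV$ and Proposition \ref{conv}. If $\sigma''=0$, then $\bar H$ is bounded.
\end{proof}

\section{The quadratic variation of the first adjoint process}

To remove the terminal datum, put $\tilde p_t=(T-t)p_t$, $\tilde q_t=(T-t)q_t$ and $\tilde F_t=(T-t)F_t+p_t$. Then
\begin{equation}\label{tilde}
-d\tilde p_t=(A\tilde p_t+\tilde F_t)\,dt-\tilde q_t\cdot dW_t,\qquad
\tilde p_t=\E_t\int_t^TS(s-t)\tilde F_s\,ds,\qquad|\tilde F|\le C(1+|\tilde q|).
\end{equation}
Let $\cald=\{2^{-i}T:i\ge0\}$. For $\theta\in[0,1)$, $\tau\in\cald$ and a random field $G$, define the possibly infinite norm
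$$
\Phi_\theta(\tau,G)=\bigg(\sum_I\E\Big\|\Big(\int_I|G_s|^2ds\Big)^{1/2}\Big\|_\mu^2\bigg)^{1/2},\qquad \mu=\frac2{1-\theta},
$$
where $I$ runs over the uniform partition of $[0,T)$ with mesh $\tau$. We abbreviate $\Phi_\theta(\tau)=\Phi_\theta(\tau,\tilde q)$. Note that $\Phi_0(\tau)$ is finite and does not depend on $\tau$.

For $\tau,\lambda\in\cald$ and $0\le\theta\le\theta'<1$ we have
\begin{align}
\Phi_\theta(\tau,G)&\le\max(1,\lambda/\tau)^{\theta/2}\,\Phi_\theta(\lambda,G),\label{mesh}\\
\Phi_{\theta'}(\tau,S(\lambda)G)&\le C\lambda^{-\nu(\theta'-\theta)/2}\,\Phi_\theta(\tau,G).\label{bern}
\end{align}
Indeed, for $\lambda\le\tau$, (\ref{mesh}) is the triangle inequality in $L^{\mu/2}$. For $\lambda=N\tau$ it follows from
$$
\sum_{i=1}^N\|g_i\|_{\mu/2}\le N^\theta\Big(\sum_{i=1}^N\|g_i\|_{\mu/2}^{\mu/2}\Big)^{2/\mu}\le N^\theta\Big\|\sum_{i=1}^Ng_i\Big\|_{\mu/2},\qquad g_i\ge0.
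$$
Inequality (\ref{bern}) follows from (\ref{semi}), because positivity of $S(\lambda)$ and Minkowski's inequality give $(\int_I|S(\lambda)G_s|^2ds)^{1/2}\le S(\lambda)[(\int_I|G_s|^2ds)^{1/2}]$.

The equation enters through the next estimate, in which $D_\lambda=S(\lambda)-S(3\lambda)$.

\begin{proposition}\label{gain}
For $\theta\in[0,1)$ and $\lambda\in\cald$,
$$
\Phi_\theta(\lambda,D_\lambda\tilde q)\le C_\theta\,\lambda^{1/2}\log(2T/\lambda)\,(1+\Phi_\theta(\lambda)).
$$
\end{proposition}

\begin{proof}
We may assume $\Phi_\theta(\lambda)<\infty$. Write $[\,\cdot\,]$ for the norm of $L^2(\Omega;L^\mu)$. Let $I_1,\dots,I_N$ be the successive intervals of length $\lambda$, and put
$$
f_j=\Big[\Big(\int_{I_j}\tilde F_s^2\,ds\Big)^{1/2}\Big],\qquad g_i=\sum_{j\ge i}\frac{f_j}{1+j-i}.
$$
Let $K(a)$ be either $D_\lambda S(a)$ or $\lambda AD_\lambda S(a)$. Since $D_\lambda=-\int_\lambda^{3\lambda}AS(v)\,dv$, (\ref{semi}) gives, in the operator norm of $L^\mu$,
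$$
\|K(a)\|+\lambda\|K'(a)\|\le C\lambda/(\lambda+a).
$$
Let $t$ be in the closure of $I_i$ and let $j\ge i$. The integral of $\tilde F$ over any subinterval of $I_j$ is bounded pointwise by $\lambda^{1/2}(\int_{I_j}\tilde F_s^2ds)^{1/2}$. An integration by parts in $s$ therefore yields
$$
\Big[\int_{I_j\cap[t,T]}K(s-t)\tilde F_s\,ds\Big]\le\frac{C\lambda^{1/2}f_j}{1+j-i}.
$$
Conditional expectation contracts $[\,\cdot\,]$, so (\ref{tilde}) gives $[D_\lambda\tilde p_t]+\lambda[AD_\lambda\tilde p_t]\le C\lambda^{1/2}g_i$. Hence each term on the right of
$$
\int_{I_i}D_\lambda\tilde q_s\cdot dW_s=D_\lambda\tilde p_{i\lambda}-D_\lambda\tilde p_{(i-1)\lambda}+\int_{I_i}AD_\lambda\tilde p_s\,ds+D_\lambda\int_{I_i}\tilde F_s\,ds
$$
has norm at most $C\lambda^{1/2}g_i$.

We now use the lower Burkholder inequality in $L^\mu$ \cite{NVW}. For progressive $G$ in $L^2(\Omega\times I;L^\mu(\calo;\R^m))$ it states that
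$$
\Big[\Big(\int_I|G_s|^2ds\Big)^{1/2}\Big]\le C_\mu\Big[\int_IG_s\cdot dW_s\Big].
$$
It applies to $G=D_\lambda\tilde q$, since $D_\lambda$ maps $L^2$ into $L^\mu$. With Young's convolution inequality we get
$$
\Phi_\theta(\lambda,D_\lambda\tilde q)^2\le C\lambda\sum_ig_i^2\le C\lambda\log^2(2N)\sum_jf_j^2 .
$$
Finally $\sum_jf_j^2\le C(1+\Phi_\theta(\lambda))^2$ by (\ref{tilde}).
\end{proof}

For $\theta\in[0,1]$ define
$$
L_k(\theta)=\frac{\nu a_{k-1}\theta-\Sigma_{k-1}}{a_k},\qquad L(\theta)=\sup_{k\ge1}L_k(\theta).
$$
The recursion for $a_k$ gives the two identities
\begin{gather}
\eta_n(r)=\tfrac12-\tfrac14L(4/r-1),\label{etaL}\\
a_{k+1}\big(L_{k+1}(\theta')-\theta\big)=a_k\big(L_k(\theta)+\nu(\theta'-\theta)-1-\theta\big).\label{ident}
\end{gather}
Also $L_1=0$, and for $k\ge2$ we have $L_k(\theta)\le\theta-a_{k-1}/a_k\le\theta-1/(1+\nu)$. Thus
\begin{equation}\label{desc}
0\le L(\theta)\le\Big(\theta-\frac1{1+\nu}\Big)_+ .
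\end{equation}

\begin{proposition}\label{var}
For $\theta\in[0,1)$ and $\epsilon>0$ there is $C$ such that $\Phi_\theta(\tau)\le C\tau^{-L(\theta)/2-\epsilon}$ for all $\tau\in\cald$.
\end{proposition}

\begin{proof}
The series $\tilde q=S(4T)\tilde q+\sum_{\lambda\in\cald}S(\lambda)D_\lambda\tilde q$ telescopes, and it converges in $L^2(\Omega\times(0,T)\times\calo)$. By (\ref{bern}), its first term has $\Phi_{\theta'}(\tau,\cdot)$ bounded uniformly in $\tau$. For $\theta\le\theta'$, (\ref{bern}), (\ref{mesh}) and Proposition \ref{gain} give
\begin{equation}\label{term}
\Phi_{\theta'}(\tau,S(\lambda)D_\lambda\tilde q)\le C\max(1,\lambda/\tau)^{\theta/2}\,\lambda^{(1-\nu(\theta'-\theta))/2}\log(2T/\lambda)\,(1+\Phi_\theta(\lambda)).
\end{equation}
By Fatou's lemma, $\Phi_{\theta'}(\tau)$ is at most the sum of the norms of the terms.

\emph{Step 1: $\Phi_\theta(\lambda)\le C_\theta\lambda^{-\theta/2}$ for every $\theta<1$.}
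By (\ref{mesh}) this bound is equivalent to $\Phi_\theta(T)<\infty$, and it holds for $\theta=0$. Suppose that it holds for $\theta$. Then (\ref{term}), with $\tau=T$, is summable over $\lambda$ whenever $\nu(\theta'-\theta)<1-\theta$. So the bound holds for all $\theta'$ between $\theta$ and $\theta+(1-\theta)/(1+\nu)$. Iteration covers $[0,1)$.

\emph{Step 2: a recursion.}
Let $\phi(\theta)$ be the infimum of all $\alpha\ge0$ such that $\sup_\tau\tau^{\alpha/2}\Phi_\theta(\tau)<\infty$. We claim that for $0\le\theta\le\theta'<1$,
\begin{equation}\label{rec}
\phi(\theta')\le\beta:=\max\{\theta,\ \phi(\theta)+\nu(\theta'-\theta)-1\}.
\end{equation}
For $\lambda<\tau$, use (\ref{term}) with both indices equal to $\theta'$. By Step 1 these terms are at most $C\lambda^{(1-\theta')/2}\log(2T/\lambda)$, so their sum is bounded. For $\lambda\ge\tau$, use (\ref{term}) as written. Since $\theta\le\beta$, for every $\epsilon>0$ each of these terms is at most
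$$
C_\epsilon(\lambda/\tau)^{\theta/2}\lambda^{-\beta/2-\epsilon}\le C_\epsilon\tau^{-\beta/2-\epsilon}.
$$
There are $O(\log(2T/\tau))$ of them, and (\ref{rec}) follows.

\emph{Step 3: $\phi\le L$.}
We prove this on $[0,i/(1+\nu)]\cap[0,1)$ by induction on $i$, starting from $\phi(0)=0$. Given $\theta'$, choose $\theta=L(\theta')$. By (\ref{desc}), $\theta\le\theta'$ and the induction hypothesis applies to $\theta$. The left side of (\ref{ident}) is nonpositive for every $k$, so
$$
\phi(\theta)+\nu(\theta'-\theta)-1\le L(\theta)+\nu(\theta'-\theta)-1\le\theta.
$$
Now (\ref{rec}) gives $\phi(\theta')\le\theta=L(\theta')$.
\end{proof}

\section{Construction of the example}

In this section $m=1$. We construct the first adjoint pair explicitly and choose the coefficients afterwards.

\begin{definition}
Let $Q\subset\calo$ be a closed cube and $\epsilon\in(0,1]$. A $(Q,\epsilon)$-block is a triple $(p,q,F)$ of progressive random fields such that
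$$
-dp_t=(\Delta p_t+F_t)\,dt-q_t\,dW_t,\qquad p_T=0,\qquad q\ge0,\qquad |F|\le\epsilon(1+q).
$$
The fields are required to vanish for $x\notin Q$ and to be smooth in $x$. They, and each of their $x$-derivatives, must be bounded by a deterministic constant.
\end{definition}

Let $\frac12Q$ be the cube concentric with $Q$ and of half its side. By translating and dilating one fixed function, we obtain smooth functions $0\le\chi_Q\le1$, supported in the interior of $Q$ and equal to $1$ on $\frac12Q$. For an interval $I=[a,a+\tau)$ put
$$
\varsigma_I=(a+\tau)\wedge\inf\{t\ge a:|W_t-W_a|=\sqrt\tau\},\qquad e^I=1_{[a,\varsigma_I)},\qquad B^I_t=\int_0^te^I_s\,dW_s,
$$
and $\zeta_I(t)=\min\{1,2(a+\tau-t)_+/\tau\}$. Then $|B^I|\le\sqrt\tau$. For $t\in I$ we have $e^I_t=1$ if and only if $|B^I_t|<\sqrt\tau$. The function $\zeta_I$ equals $1$ on the first half of $I$ and vanishes after $I$.

The first block concentrates $q$ just after a given time.

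\begin{proposition}\label{simple}
Fix $Q$, $\epsilon$ and $t_0\in[0,T)$. There is $\gamma>0$ such that for all small $\delta>0$ some $(Q,\epsilon)$-block satisfies $q\ge\gamma/\delta$ on $G^+\times I\times\frac12Q$. Here $I=[t_0,t_0+\delta^2)$ and $G^+=\{\sup_{s\in I}|W_s-W_{t_0}|<\delta\}$.
\end{proposition}

\begin{proof}
With $\zeta=\zeta_{[t_0,T)}$ take
$$
p=\gamma\delta^{-1}\chi_Q\zeta B^I,\qquad q=\gamma\delta^{-1}\chi_Qe^I,\qquad F=-\gamma\delta^{-1}B^I(\zeta'\chi_Q+\zeta\Delta\chi_Q).
$$
Then $|F|\le C\gamma$ with $C$ independent of $\delta$, and we take $\gamma=\epsilon/C$.
\end{proof}

The second block makes $q$ large somewhere in space during a fixed proportion of all times. The idea is as follows. On a space-time box where $q$ is large, $F$ is allowed to be large, and it can then sustain many small bumps of $p$. We let the noise drive these bumps one after another, each during a short time. (Disjointly supported increments of this kind are the classical way to see that $L^\mu$ has no cotype below $\mu$.) This produces smaller boxes, inside which the step is repeated.

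\begin{proposition}\label{cascade}
Let $n\ge3$ and $k\ge2$, and fix $\epsilon$ and a cube $Q$ of side $\ell$. There is $c_0>0$ such that the following holds for $\delta=2^{-2^kN}$ and all large integers $N$. Put $\tau_j=T\delta^{2a_j}$ and
\begin{align*}
G_t^-&=\{|W_s-W_t|\le4^{-k-1}\sqrt{\tau_i}\ \text{ for }(t-\tau_i)_+\le s\le t,\ 2\le i\le k\},\\
G_t^+&=\{|W_s-W_t|\le4^{-k-1}\sqrt{\tau_k}\ \text{ for }t\le s\le t+\tau_k/2\}.
\end{align*}
There are a $(Q,\epsilon)$-block and a deterministic set $\calt\subset[0,T-\tau_k/2]$ with two properties.
\begin{enumerate}
\item $\calt$ fills the proportion $2^{-k}$ of each interval of the uniform partition of $[0,T)$ with mesh $\tau_1$.
\item For each $t\in\calt$ there is a deterministic cube $Q_t\subset Q$ of side $2^{1-k}\ell\delta^{a_{k-1}}$ such that
$$
q\ge c_0\,\delta^{1+\Sigma_k}/\tau_k\qquad\text{on }(G_t^-\cap G_t^+)\times[t,t+\tau_k/2)\times Q_t .
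$$
\end{enumerate}
Moreover $\P(G_t^-)$ and $\P(G_t^+)$ are at least some $\pi_k>0$ that depends only on $k$.
\end{proposition}

\begin{proof}
Let $\gamma\in(0,1]$, to be chosen. Constants $C$ in this proof do not depend on $\gamma$ or $\delta$. We assume $\delta\le4^{-k}$ and $\tau_1\le1$. Since $a_j-a_{j-1}=\nu^{j-1}\ge1$,
\begin{equation}\label{sep}
\sqrt{\tau_j}\le4^{-k}\sqrt{\tau_i}\qquad\text{for }i<j.
\end{equation}

\emph{Step 1: intervals and cubes.}
The intervals of generation $1$ are those of the uniform partition of $[0,T)$ with mesh $\tau_1$. For them we put $Q(I)=Q$. Let $2\le j\le k$ and let $I'$ be of generation $j-1$. By the form of $\delta$, the number $\delta^{-\nu^{j-2}}$ is an even integer, and
$$
\tau_{j-1}/\tau_j=\delta^{-2\nu^{j-1}}=(\delta^{-\nu^{j-2}})^n .
$$
We can therefore split $I'$ into half-open intervals $I$ of length $\tau_j$, split $Q(I')$ into the same number of congruent cubes, and choose a bijection $I\mapsto\hat Q(I)$. The intervals $I$ lying in the first half of $I'$ are declared to be of generation $j$, and we put $Q(I)=\frac12\hat Q(I)$.

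The side of $Q(I)$ is $2^{1-j}\ell\delta^{a_{j-1}}$, so $|\Delta\chi_{\hat Q(I)}|\le C/\tau_{j-1}$. For $I$ of generation $j$, we denote by $I_1\supset\dots\supset I_j=I$ its chain of ancestors.

\emph{Step 2: the fields.}
Put $M_1=1$ and $M_j=\gamma M_{j-1}\tau_{j-1}/\sqrt{\tau_j}$. The sequence $M_j\tau_j=\gamma\sqrt{\tau_j}\,M_{j-1}\tau_{j-1}$ is nonincreasing, so
\begin{equation}\label{M}
M_j\sqrt{\tau_j}\le M_i\tau_i\quad(i<j),\qquad M_k\tau_k=\gamma^{k-1}T^{(k+1)/2}\delta^{1+\Sigma_k}.
\end{equation}
Fix $w\in C_c^\infty(-2,2)$ with $0\le w\le1$ and $w=1$ on $[-1,1]$. For $I$ of generation $j\ge2$ write $\chi=\chi_{\hat Q(I)}$ and $\zeta=\zeta_{I_{j-1}}$, and define
$$
\Pi^I=\prod_{i=2}^{j-1}w\Big(4^j\,\frac{B^{I_i}-B^I}{\sqrt{\tau_i}}\Big),\qquad
p^I=M_j\,\chi\,\zeta\,B^I\,\Pi^I,\qquad \kappa^I=M_j\,\chi\,e^I\,\Pi^I\ge0 .
$$
An empty product equals $1$. The factor $\Pi^I$ switches $p^I$ off before any of its ancestors is stopped. By It\^o's formula $d\Pi^I=\alpha^Idt+\beta^IdW$, where
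$$
|\alpha^I|\le C/\tau_{j-1},\qquad|\beta^I|\le C\sum_{i=2}^{j-1}\tau_i^{-1/2}|e^{I_i}-e^I|.
$$
By (\ref{sep}) and the support of $w$, the processes $\Pi^I,\alpha^I,\beta^I$ vanish unless
\begin{equation}\label{small}
|B^{I_i}_t|\le3\cdot4^{-j}\sqrt{\tau_i}\qquad\text{for }2\le i<j.
\end{equation}
If (\ref{small}) holds and $e^I_t=1$, then $e^{I_i}_t=1$ for these $i$, and so $\beta^I_t=0$. Thus $e^I\beta^I=0$, which means that $B^I$ and $\Pi^I$ have no covariation. This is the reason for subtracting $B^I$ inside $w$. Since $\zeta=1$ on $I$, we obtain $-dp^I=(\Delta p^I+F^I)\,dt-q^IdW$ with
$$
q^I=\kappa^I+M_j\chi\zeta B^I\beta^I,\qquad
F^I=-M_jB^I\big(\chi\zeta'\Pi^I+\chi\zeta\alpha^I+\zeta\Pi^I\Delta\chi\big).
$$

\emph{Step 3: the sum is a block.}
Let $E_I$ be the set of $(\omega,t,x)$ such that $t\in I_{j-1}$, $x$ is interior to $\hat Q(I)$, and (\ref{small}) holds. The fields $q^I$ and $F^I$ vanish outside $E_I$. By $|B^I|\le\sqrt{\tau_j}$, the definition of $M_j$ and (\ref{M}),
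\begin{equation}\label{err}
|F^I|\le C\gamma M_{j-1}1_{E_I},\qquad
|q^I-\kappa^I|\le C\sum_{i=2}^{j-1}M_i\sqrt{\tau_i}\,1_{E_I}\le C\delta\sum_{i=2}^{j-1}M_i\,1_{E_I}.
\end{equation}
We claim that $\kappa^{I_i}=M_i$ on $E_I$ for $2\le i<j$. On this set $x\in Q(I_i)$, so $\chi_{\hat Q(I_i)}(x)=1$. Also $e^{I_i}_t=1$ by (\ref{small}). Finally, by (\ref{small}) and (\ref{sep}), every argument of $w$ in $\Pi^{I_i}$ has modulus at most $4^i(3\cdot4^{-j}+4^{-k})\le1$. So $\Pi^{I_i}=1$, and the claim follows.

Let $p,q,F,\kappa$ be the sums of $p^I,q^I,F^I,\kappa^I$ over all $I$ of generations $2,\dots,k$. Within one generation the sets $E_I$ are disjoint: in time if the parents differ, and in space otherwise. Hence (\ref{err}), the claim and $M_1=1$ give
$$
|F|\le C\gamma(1+\kappa),\qquad|q-\kappa|\le C\delta\kappa .
$$
Fix $\gamma$ with $2C\gamma\le\epsilon$. For small $\delta$ we get $q\ge\kappa/2\ge0$ and $|F|\le\epsilon(1+q)$. The other requirements on a block are clear.

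\emph{Step 4: the lower bound.}
Let $\calt$ be the union of the first halves of the intervals of generation $k$. It has property 1. Let $t$ belong to the first half of such an interval $I$, and put $Q_t=Q(I)$. On $G_t^-\cap G_t^+$, for $s\in[t,t+\tau_k/2)$, we have
$$
|B^{I_i}_s|\le2\cdot4^{-k-1}\sqrt{\tau_i}\qquad(2\le i\le k).
$$
Therefore $e^I_s=\Pi^I_s=1$, and $q_s\ge M_k/2$ on $Q_t$. Property 2 follows from (\ref{M}).

By scaling, $\P(G_t^+)$ depends only on $k$. The event $G_t^-$ occurs if, for $2\le i\le k$, the oscillation of $W$ on $[t-\tau_i,t-\tau_{i+1}]\cap[0,t]$ is at most $4^{-k-1}\sqrt{\tau_i}/k$; here $\tau_{k+1}$ is read as $0$. These $k-1$ events are independent, and by scaling their probabilities are bounded below in terms of $k$.
\end{proof}

Any sequence of blocks with disjoint supports comes from a control problem.

\begin{proposition}\label{realize}
Let $Q^1,Q^2,\dots\subset\calo$ be disjoint closed cubes, let $(p^i,q^i,F^i)$ be a $(Q^i,2^{-i})$-block, and put $q=\sum_iq^i$. There are a problem satisfying Hypothesis \ref{hyp} and an optimal control for which $b=h=0$, $|\sigma'|\le1$ and $\bar H=1+q$. The problem can be chosen in either of two ways:
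\begin{enumerate}
\item[(a)] the coefficients do not depend on $(\omega,t)$, and $U$ is compact;
\item[(b)] the coefficients are random, $U=\{0,1\}$, and the optimal control is unique.
\end{enumerate}
\end{proposition}

\begin{proof}
It\^o's formula for $\|p^i\|_2^2$ and the bound $|F^i|\le1_{Q^i}+q^i$ give
$$
\E\|p^i_t\|_2^2+\tfrac12\,\E\int_t^T\|q^i_s\|_2^2\,ds\le\int_t^T\big(3\,\E\|p^i_s\|_2^2+\mathrm{vol}(Q^i)\big)\,ds .
$$
By Gronwall's lemma the left side is at most $C\,\mathrm{vol}(Q^i)$. The supports are disjoint, so the sums $p,q,F$ of the blocks converge in $L^2(\Omega\times(0,T)\times\calo)$.

Put $\xi=\sum_iF^i/(1+q^i)$, so that $F=\xi(1+q)$. Then $(p,q)$ is the mild solution of
\begin{equation}\label{exadj}
-dp_t=(Ap_t+\xi_tq_t+\xi_t)\,dt-q_t\,dW_t,\qquad p_T=0.
\end{equation}
The $i$-th term of $\xi$ is bounded by $2^{-i}$ and has a deterministic Lipschitz constant in $x$. By the Arzel\`a--Ascoli theorem, the progressive process $\xi_t$ takes its values in a fixed compact subset $\mathcal K$ of the unit ball of $C(\bar\calo)$.

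Let $\Theta(z,y)=z\sin y+1-\cos y$. At $y=0$ we have $\Theta=0$, $\partial_y\Theta=z$ and $\partial_y^2\Theta=1$. In both cases we take $x_0=0$ and $b=h=0$.

(a) Let $U=\mathcal K$ and $\sigma=l=\Theta(u(x),y)$. Every control gives $X=0$ and $J=0$, so $\bar u=\xi$ is optimal. Its adjoint equation is (\ref{exadj}), and $\bar H=1+q$.

(b) Let $U=\{0,1\}$, $\sigma=\Theta(\xi_t(x),y)+u$ and $l=\Theta(\xi_t(x),y)+\Lambda u$, where $\Lambda$ is a constant. The control $\bar u=0$ gives $\bar X=0$, $J(\bar u)=0$, the adjoint equation (\ref{exadj}) and $\bar H=1+q$. For any control $u$ with state $X$, duality between $X$ and (\ref{exadj}) gives
$$
\E\int_0^T\<1+q_t,\xi_tX_t\>\,dt=\E\int_0^T\<q_t,\Theta(\xi_t,X_t)+u_t\>\,dt .
$$
Therefore
$$
J(u)=\E\int_0^T\<1+q_t,\Theta(\xi_t,X_t)-\xi_tX_t\>\,dt+\E\int_0^Tu_t\<\Lambda+q_t,1\>\,dt .
$$
For $|z|\le1$ we have $|\Theta(z,y)-zy|\le y^2$ and $|\Theta(z,y)|\le2|y|$. The latter bound and Gronwall's lemma give $\E\int_0^T\|\Theta(\xi_t,X_t)+u_t\|_2^2\,dt\le C\,\E\int_0^Tu_t\,dt$. The proofs of Section 3 did not use optimality, so Proposition \ref{conv} applies and yields
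$$
\E\int_0^T\<1+q_t,X_t^2\>\,dt\le C\,\E\int_0^Tu_t\,dt,
$$
with $C$ independent of $\Lambda$. As $q\ge0$, we obtain $J(u)\ge(\Lambda\,\mathrm{vol}(\calo)-C)\,\E\int_0^Tu_t\,dt$. For large $\Lambda$, $\bar u=0$ is thus the only optimal control, up to null sets.
\end{proof}

It remains to detect a large value of $\bar H$ by an oscillating test function.

\begin{proposition}\label{test}
There is $\epsilon_0=\epsilon_0(n)>0$ with the following property for the problems of Proposition \ref{realize}. Let $Q\subset\calo$ be a cube of side $R$, and let $0<\tau\le\min(\epsilon_0R^2,T-t)$. Let $G^-\in\calf_t$, and let $G^+$ be independent of $\calf_t$ with $\P(G^+)\ge\pi_0>0$. If $\bar H\ge M$ on $(G^-\cap G^+)\times[t,t+\tau)\times Q$, then
$$
\|P_t\|_{\eta,r}\ge c\,M\tau^{1-2\eta}R^{n(1-2/r)}\qquad\text{a.s. on }G^-,
$$
where $c>0$ depends only on $\pi_0,\eta,r,\calo,T$.
\end{proposition}

\begin{proof}
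Put $g=\chi_Q\cos(x_1/\sqrt\tau)$ and $f=-\tau\Delta g$. Then $|f-g|\le C\sqrt{\epsilon_0}\,1_Q$ and $|f|+\tau|\Delta f|\le C1_Q$. For small $\epsilon_0$ it follows that $\|f\|_2^2\ge cR^n$. By the moment inequality for fractional powers,
$$
\|(-A)^{-\eta}f\|_r=\tau\|(-A)^{1-\eta}g\|_r\le C\tau\|g\|_r^\eta\|Ag\|_r^{1-\eta}\le C\tau^\eta R^{n/r}.
$$
Let $\beta\in(0,1)$ and $t\le s\le t+\beta\tau$. The mild equation for $Y=Y^{t,f}$ gives
$$
\E_t\|Y_s-f\|_2^2\le2(s-t)^2\|Af\|_2^2+C(s-t)\|f\|_2^2\le C\beta R^n .
$$
We have $\bar H\ge0$, $h=0$ and $Y^2\ge\frac12f^2-(Y-f)^2$. Hence, on $G^-$,
$$
\<P_tf,f\>\ge M\,\E_t\Big(1_{G^+}\int_t^{t+\beta\tau}\!\!\int_QY_s^2\,dx\,ds\Big)\ge M\beta\tau\Big(\frac{\pi_0}2\|f\|_2^2-C\beta R^n\Big).
$$
For a small fixed $\beta$ this is at least $cM\tau R^n$. Divide by $\|(-A)^{-\eta}f\|_r^2$.
\end{proof}

\section{The optimal exponents}

\begin{theorem}\label{upper}
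Assume Hypothesis \ref{hyp}, and let $P$ be the second adjoint process of an optimal pair.
\begin{enumerate}
\item[(i)] There is a deterministic $C$ such that for every $t<T$, almost surely,
$$
\|P_t\|_{0,2}\le C,\qquad\|P_t\|_{1/4,2}\le C(T-t)^{-1/2}.
$$
\item[(ii)] If $r\in[2,4]$ and $0\le\eta<\eta_n(r)$, then
$$
\E\int_0^T(T-t)^2\|P_t\|_{\eta,r}^2\,dt<\infty .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $s\ge t+\tau$ we have $(S(s-t)f)^2\le S(s-t-\tau)[(S(\tau)f)^2]$. If $t+\tau<T$, then (\ref{carl2}) at time $t+\tau$ gives
\begin{equation}\label{dy}
\E_t\int_{t+\tau}^{(t+2\tau)\wedge T}\<|q_s|,(S(s-t)f)^2\>\,ds\le C\tau^{1/2}\|S(\tau)f\|_2^2 .
\end{equation}
Sum over $\tau\in\cald$. Since $\sum_{\tau\in\cald}\tau^{1/2}e^{-2\tau z}\le Cz^{-1/2}$ for $z>0$, the spectral theorem and (\ref{red}) give
$$
|\<P_tf,f\>|\le C\|(-A)^{-1/4}f\|_2^2+C\|S(T-t)f\|_2^2 .
$$
Both bounds follow.

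(ii) Suppose first that $r>2$, and put $\theta=4/r-1$. Then $\mu=2/(1-\theta)$ satisfies $1/\mu+2/r=1$. Let $\|(-A)^{-\eta}f\|_r\le1$, and note that $\eta<1/2$. The last two terms of (\ref{red}) are at most $C/(T-t)$. By (\ref{dy}) with $\tau=(T-t)/2$, so is the part of the integral where $s\ge(t+T)/2$.

On the remaining part $(T-t)|q_s|\le2|\tilde q_s|$. By (\ref{semi}),
$$
\Big\|\sup_{\tau\le a\le2\tau}|S(a)f|\Big\|_r\le\|S(\tau)f\|_r+\int_\tau^{2\tau}\|AS(a)f\|_r\,da\le C\tau^{-\eta}.
$$
Extend $\tilde q$ by zero after $T$. The Cauchy--Schwarz inequality in time and H\"older's inequality in space give
$$
(T-t)\|P_t\|_{\eta,r}\le C+C\sum_{\tau\in\cald}\tau^{1/2-2\eta}\,\E_tN_\tau(t),\qquad
N_\tau(t)=\Big\|\Big(\int_{t+\tau}^{t+2\tau}|\tilde q_s|^2ds\Big)^{1/2}\Big\|_\mu .
$$
When $t$ lies in one interval of the partition with mesh $\tau$, the next two intervals cover $[t+\tau,t+2\tau]$. Hence $\E\int_0^TN_\tau(t)^2dt\le2\tau\Phi_\theta(\tau)^2$. The norm of the series in $L^2(\Omega\times(0,T))$ is therefore at most
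$$
C\sum_{\tau\in\cald}\tau^{1-2\eta}\Phi_\theta(\tau).
$$
By (\ref{etaL}) we have $1-2\eta>L(\theta)/2$, so this sum is finite by Proposition \ref{var}.

For $r=2$, choose $\eta'\in(\eta,\eta_n(2))$ and $r'\in(2,4]$ with $\nu(1/2-1/r')<\eta'-\eta$. By (\ref{semi}) and the exponential decay of $S$, the operator $(-A)^{\eta-\eta'}$ maps $L^2$ into $L^{r'}$. So $\|P_t\|_{\eta,2}\le C\|P_t\|_{\eta',r'}$. Since $\eta'<\eta_n(2)\le\eta_n(r')$, the first case applies.
\end{proof}

\begin{theorem}\label{lower}
Let $\calo\subset\R^n$ and $T$ be given, and let $\mathcal N\subset[0,T)$ be countable and nonempty. There are a problem satisfying Hypothesis \ref{hyp}, with $m=1$, and an optimal control whose second adjoint process has the following properties for all $r\in[2,4]$ and $\eta\in[0,1]$.
\begin{enumerate}
\item[(i)] If $\eta>1/4$, then for every $t\in\mathcal N$, $\|P_t\|_{\eta,r}=\infty$ almost surely.
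\item[(ii)] If $\eta>\eta_n(r)$, then for almost every $t\in[0,T]$, $\|P_t\|_{\eta,r}=\infty$ almost surely.
\end{enumerate}
The problem can be taken of either type (a) or (b) of Proposition \ref{realize}.
\end{theorem}

\begin{proof}
Choose disjoint closed cubes $Q^1,Q^2,\dots$ in $\calo$. Label each index $i$ by a time $t_0\in\mathcal N$ or, if $n\ge3$, by an integer $k\ge2$, in such a way that every possible label occurs infinitely often. According to the label, take the $(Q^i,2^{-i})$-block of Proposition \ref{simple} or of Proposition \ref{cascade}, with a parameter $\delta_i$ to be chosen.

For small $\delta_i$, the boxes on which these propositions bound $q^i$ from below satisfy $\tau\le\epsilon_0R^2$. For these boxes, the quantity $M\tau^{1-2\eta}R^{n(1-2/r)}$ of Proposition \ref{test} is at least
\begin{equation}\label{blow}
c_i\,\delta_i^{\,1-4\eta}\quad\text{(label $t_0$)},\qquad
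c_i\,\delta_i^{\,1+\Sigma_k+n(1-2/r)a_{k-1}-4\eta a_k}\quad\text{(label $k$)}.
\end{equation}
Here $c_i>0$ does not depend on $\delta_i$, on $\eta\in[0,1]$ or on $r\in[2,4]$. We choose $\delta_i\le2^{-i}$ so small that $c_i\ge1/\log(1/\delta_i)$, and we apply Proposition \ref{realize}. Then $\bar H\ge1+q^i$ for every $i$.

(i) Let $t=t_0\in\mathcal N$. Apply Proposition \ref{test}, with $G^-=\Omega$, to the blocks labelled $t_0$. The probability of $G^+$ does not depend on $i$. For $\eta>1/4$, the first quantity in (\ref{blow}) tends to infinity along these indices.

(ii) By (\ref{eta}) there is $k\ge1$ such that
\begin{equation}\label{neg}
1+\Sigma_k+n(1-2/r)a_{k-1}-4\eta a_k<0 .
\end{equation}
If $k=1$, this says that $\eta>1/2$. We then apply Proposition \ref{test} with $M=1$, $G^\pm=\Omega$ and a fixed cube, and let $\tau\to0$. For $n\le2$ this is the only case needed, because then $L=0$ and $\eta_n(r)=1/2$.

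Now let $n\ge3$ and $k\ge2$, and consider only the indices $i$ labelled $k$. By property 1 of Proposition \ref{cascade}, the indicators of the corresponding sets $\calt_i$ converge weakly in $L^2(0,T)$ to the constant $2^{-k}$. A measurable set that is disjoint from all $\calt_i$ with $i\ge i_0$ is therefore null. So almost every $t\in(0,T)$ lies in infinitely many $\calt_i$.

Fix such a $t$. Let $G$ be the event that $G^-_t$ occurs for infinitely many of the indices with $t\in\calt_i$. By Fatou's lemma $\P(G)\ge\pi_k$. Since $\delta_i\to0$, $G$ belongs to the germ $\sigma$-field at $a=0$ of the Wiener process $(W_{t-a}-W_t)_{0\le a\le t}$. Blumenthal's zero--one law gives $\P(G)=1$.

By Proposition \ref{test}, almost surely $\|P_t\|_{\eta,r}$ exceeds a fixed multiple of the second quantity in (\ref{blow}) for infinitely many $i$. By (\ref{neg}) this quantity tends to infinity.
\end{proof}

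\noindent{\bf Remarks.}
1. If $\sigma''=0$ along the optimal pair, Proposition \ref{reduce} gives $\|P_t\|_{1/2,2}\le C/(T-t)$ for every $t<T$ and in every dimension. The loss below $1/2$ is thus due entirely to the term $\sigma''\cdot q$ in $\bar H$.

2. The exponent in Proposition \ref{var} is also optimal. If $L(\theta)>0$ could be lowered, the proof of Theorem \ref{upper}(ii) would contradict Theorem \ref{lower}(ii).

3. We check the values quoted in the introduction. If $\nu\theta\le1$ then every $L_k(\theta)\le0$, and otherwise $L_2(\theta)>0$. So $\eta_n(r)=1/2$ exactly when $r\ge4n/(n+2)$. By (\ref{desc}) and the choice $k=2$,
$$
\frac14+\frac1{2(n+2)}\le\eta_n(2)\le\frac14+\frac1{n+2}.
$$
For $r=2$, the $(k+1)$-th quotient in (\ref{eta}) is a weighted mean of the $k$-th quotient and of $a_{k+1}/(4\nu^k)$, which increases with $k$. Once the quotients stop decreasing they therefore never decrease again, and the table follows by computing the first few.

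\end{document}
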